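# Bandit Learning of (λ, μ)-Concave Functions with and without Multilinear Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Thắng (NeurIPS 2020) gave a bandit algorithm on $[0,1]^n$ that earns a $\lambda/\mu$ fraction of the best fixed reward, up to $\widetilde O(n^{3/2}\sqrt T)$. It requires the multilinear extensions of the discretized rewards to be $(\lambda,\mu)$-concave. We show that neither multilinearity nor the cube is needed. For arbitrary bounded $(\lambda,\mu)$-concave rewards on any convex body, our algorithm attains ratio $\lambda/\mu$ with regret $O((n\log nT)^{3/2}\sqrt T)$. More generally, it attains ratio $\lambda/(\mu+\varepsilon)$ with regret $O((n\log nT)^3/\varepsilon)$. It needs no Lipschitz assumption and uses $O(n^2)$ operations and one separation query per round.

Under the original hypothesis, we show that the optimal regret is $\Theta(n\sqrt T\log T)$ and that the ratio cannot be increased. This holds for a range of parameters that contains all $1\le\lambda<\mu$. As an application, we improve the regret of bandit welfare maximization with DR-submodular valuations under general convex constraints from $T^{3/4}$ to $\widetilde O(\sqrt T)$.

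## 1 Introduction

Many rewards that arise in markets are not concave, and a learner can then hope only for a fraction of the optimum. Thắng [17] proposed $(\lambda,\mu)$-concavity as a condition that determines this fraction. His bandit theorem imposes the condition on an auxiliary multilinear function. In this paper we prove a bandit theorem for the condition itself, and we also determine the optimal regret in the multilinear case.

**General online problem.** A convex body $\mathcal K\subset\mathbb R^n$ and a horizon $T\ge2$ are given. In round $t$, an adversary picks a Borel function $f^t:\mathcal K\to[0,1]$, which may depend on earlier rounds. The algorithm then draws fresh randomness and plays $x^t\in\mathcal K$. It observes a number in $[0,1]$ whose conditional mean is $f^t(x^t)$. Exact feedback is a special case. Write
$$\mathrm{ALG}=\sum_{t=1}^T\mathbb E f^t(x^t),\qquad \mathrm{OPT}=\sup_{y\in\mathcal K}\sum_{t=1}^T\mathbb E f^t(y).$$
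The *$r$-regret* is $r\cdot\mathrm{OPT}-\mathrm{ALG}$, and $r$ is the *approximation ratio*.

**Definition 1** *Let $0<\lambda\le\mu$. A function $f$ is $(\lambda,\mu)$-concave on $\mathcal K$ if, for all $x,y\in\mathcal K$ and $s\in[0,1)$,*
$$f((1-s)x+sy)\ \ge\ (1-s)^\mu f(x)+\tfrac\lambda\mu\big(1-(1-s)^\mu\big)f(y).\tag{1}$$

For differentiable $f$, this is equivalent to the definition in [17]:
$$\langle\nabla f(x),y-x\rangle\ge\lambda f(y)-\mu f(x).\tag{2}$$
Indeed, differentiating (1) at $s=0$ gives (2). Conversely, (2) implies that $(1-s)^{-\mu}\big[f((1-s)x+sy)-\frac\lambda\mu f(y)\big]$ is nondecreasing in $s$. Form (1) also covers nonsmooth functions.

### 1.1 The Main Algorithm

The main theorem of [17] (Theorem 2 there) concerns $\mathcal K=[0,1]^n$. It discretizes at scale $1/T$, assumes that this changes rewards by at most $L/T$, and encodes lattice points in binary. If the multilinear extensions of the resulting Boolean functions are $(\lambda,\mu)$-concave, it bounds the $\lambda/\mu$-regret by
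$$O\big(Ln^{3/2}(\log T)^{3/2}(\log\log T)\sqrt T\big).$$

The extension does not inherit the concavity parameters of the reward. A concave multilinear function has a negative semidefinite Hessian with zero diagonal, so it is affine. Hence even $1-x^2$ fails the hypothesis with parameters $(1,1)$. We remove this restriction.

**Informal Theorem 1** *Fix $\lambda$ and $\mu$, and let the rewards be $(\lambda,\mu)$-concave on any convex body. For every $\varepsilon\in(0,1]$, there is an efficient bandit algorithm with*
$$\mathrm{ALG}\ge\frac{\lambda}{\mu+\varepsilon}\,\mathrm{OPT}-O\Big(\frac{(n\log nT)^3}{\varepsilon}\Big).$$
*A suitable $\varepsilon$ gives $\lambda/\mu$-regret $O\big((n\log nT)^{3/2}\sqrt T\big)$.*

The formal statement is Theorem 1. It covers the setting of [17], because independent rounding gives unbiased feedback for a multilinear extension. The algorithm does not need to know $\lambda$ or $\mu$, as long as $\mu\le\log nT$.

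The algorithm samples from a Gaussian in a moving affine frame. Its analysis uses a potential that grows only linearly with the distance to the comparator. The gradient of this potential is therefore bounded, and it defines a weight on the samples that is positive with high probability. Integrating (1) against this weight gives exactly the first-order change of the potential. The argument works however far away the comparator is, and it needs no sign condition on the Hessians of the rewards.

### 1.2 Optimal Regret for Multilinear Extensions

Under the hypothesis of [17], a factor larger than $\sqrt n$ can be saved, and the resulting rate is exact.

**Informal Theorem 2** *Fix $L$, $\lambda$ and $\mu$ with $1/(2^\mu-1)<\lambda/\mu<1$. For large $n$ and $T\ge\widetilde\Omega(n^2)$, the optimal $\lambda/\mu$-regret in the setting of [17] is $\Theta(n\sqrt T\log T)$. Every larger ratio has linear regret.*

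The upper bound (Theorem 2) combines two standard arguments. The new part is the lower bound (Theorem 3), which must hold although the benchmark is only a fraction of the optimum.

### 1.3 Application to Auction Design

An auctioneer repeatedly allocates divisible goods under convex constraints and observes only the total welfare.

**Informal Theorem 3** *For monotone DR-submodular valuations, the auctioneer can efficiently achieve $1/2$-regret $\widetilde O(\sqrt T)$, with polynomial dependence on the numbers of bidders and goods.*

### 1.4 Related Work

**Bandit convex optimization.** The algorithm of [17] builds on that of Abernethy et al. [1] for linear rewards. For concave rewards, Flaxman et al. [6] obtained regret of order $T^{3/4}$, and Bubeck et al. [5] obtained $\widetilde O(\mathrm{poly}(n)\sqrt T)$ in polynomial time. Gaussian second-order methods [10, 7] led to the high-probability bound $\widetilde O(n^{3/2}\sqrt T)$ of Bakhtiari et al. [3]. He and Zhang [9] study cheaper updates, and Rajaraman and Han [15] prove a lower bound of order $n^{4/3}\sqrt T$.

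Thus, for $\lambda=\mu=1$, our rate is known up to logarithms. We borrow Gaussian gradient and Hessian estimates, log-determinant accounting and gradual widening of the distribution from this line of work. The adversarial algorithms in [5, 7, 3] use focus regions and restarts, which they justify by concavity. Ours uses neither. Its treatment of infeasible samples is modelled on the ellipsoid method.

**Approximate regret.** Condition (2) is a case of upper-linearizability [12], for which bandit algorithms are obtained by smoothing. To our knowledge, the best earlier rate at ratio $\lambda/\mu<1$ on general bodies, with polynomial dependence on $n$, is $T^{3/4}$. This is the rate of Pedramfar and Aggarwal [13, Corollary 4.6] even for monotone DR-submodular rewards, for which they also prove the ratio $1/2$ optimal.

Multilinear and combinatorial submodular rewards are treated in [19, 11, 14]. Charging an estimator's variance to the reward earned, as we do, appears in [2, 14].

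### 1.5 Organization

Section 2 presents the algorithm and its analysis. Section 3 treats multilinear extensions and proves the lower bound. Section 4 gives the application.

## 2 Framework of Online Learning

Throughout, $\xi\sim N(0,I_n)$, $w_+=\max\{w,0\}$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 An Inequality for (λ, μ)-Concave Functions

The following lemma is a weighted form of Gaussian integration by parts (Stein's identity).

**Lemma 1** *Let $g:\mathbb R^n\to[0,1]$ be Borel, $(\lambda,\mu)$-concave on a convex body $\mathcal K'$, and zero outside it. Fix $p\in\mathcal K'$, $m,u\in\mathbb R^n$ and $\sigma>0$. Put $z=m+\sigma\xi$ and*
$$w=1+\sigma\langle u,\xi\rangle,\qquad S=n+\frac{\langle\xi,p-z\rangle}{\sigma},\qquad Y=w(S+\mu)-\langle u,p-z\rangle.\tag{3}$$
*Then $\mathbb E[g(z)Y\mathbf 1_{w>0}]\ge\lambda g(p)\,\mathbb E[w_+\mathbf 1_{z\in\mathcal K'}]$.*

*Proof* For every $z\in\mathbb R^n$ and $s\in[0,1)$,
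$$g((1-s)z+sp)\ge(1-s)^\mu g(z)+\tfrac\lambda\mu\big(1-(1-s)^\mu\big)g(p)\mathbf 1_{z\in\mathcal K'}.$$
This is (1) inside $\mathcal K'$ and is trivial outside. Let $\pi$ be the density of $z$, and let $Q=w_+\pi$, viewed as a function of $z$. Multiply by $Q$, integrate, and change variables on the left:
$$\int g(z)(1-s)^{-n}Q\Big(\frac{z-sp}{1-s}\Big)dz\ \ge\ (1-s)^\mu\int gQ+\tfrac\lambda\mu\big(1-(1-s)^\mu\big)g(p)\int_{\mathcal K'}Q.$$
The two sides agree at $s=0$. The function $Q$ is Lipschitz and is differentiable off a hyperplane, and both $Q$ and $\nabla Q$ have Gaussian decay. By dominated convergence we may compare right derivatives at $0$:
$$\int g\,\big(nQ-\langle\nabla Q,p-z\rangle\big)\ge-\mu\int gQ+\lambda g(p)\int_{\mathcal K'}Q.$$
Substituting $\nabla Q=\mathbf 1_{w>0}\,\pi\cdot(u-w\xi/\sigma)$ gives the claim. $\square$

### 2.2 Bandit Algorithm

Assume that $B(0,1)\subset\mathcal K\subset B(0,R)$ and that $\mathcal K$ has a separation oracle. Definition 1 is affine invariant, so by John's theorem one can take $R=n$. Any cruder rounding affects the bound only through $\log R$.

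The inputs are $\varepsilon\in(0,1]$ and $\Lambda\ge\max\{2,\log(nRT)\}$. Set
$$\sigma=\frac1{10\sqrt\Lambda},\qquad k=400n,\qquad\delta=\frac{10^{-4}}n,\qquad\eta=\frac{10^{-5}\varepsilon\sigma^4}{n^2}.$$
We have not optimized the constants.

**Algorithm description.** The state consists of an invertible affine map $\phi$, called the frame, and a vector $h$. The algorithm samples around $kh$ in frame coordinates. A feasible sample is played and used for learning, and an infeasible one yields a cut. At the end of each round the sampling region is widened slightly, or by a factor of two if $h$ has become large.

---
**Algorithm 1**

Start with $\phi(x)=x/R$ and $h=0$. In each round $t$:

1. Draw $\xi\sim N(0,I_n)$. Set $z=kh+\sigma\xi$ and $\rho=0$.
2. Perform the first case that applies.
   - **Skip**, if $\sigma\|\xi\|>\sqrt n$. Play $x^t=0$.
   - **Learn**, if $z\in\phi(\mathcal K)$. Play $x^t=\phi^{-1}(z)$ and let $\rho$ be the observation. With the affine map $G(\omega)=(\sigma n+\langle\xi,\omega-z\rangle)\xi-(\omega-z)$, update
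   $$\phi\leftarrow\phi-\eta\rho\,G\circ\phi,\qquad h\leftarrow h+\eta\rho\,\xi/\sigma.$$
   - **Cut**, otherwise. Play $x^t=0$. Take a unit vector $a$ with $\langle a,\omega-z\rangle\ge0$ for all $\omega\in\phi(\mathcal K)$. With $b=\sigma\xi-a/4$, update
   $$\phi(\cdot)\leftarrow\phi(\cdot)-\delta\langle a,\phi(\cdot)-z\rangle b,\qquad h\leftarrow h+\delta a.$$
3. **Rescale.** Let $\tau=\frac{\eta\varepsilon\rho}{3n}+\frac1{4T}$. Set $s=\frac12$ if $\|h\|>\frac18$, and $s=1-\tau$ otherwise. Update $(\phi,h)\leftarrow(s\phi,sh)$.

---

Each update composes $\phi$ with an affine map whose linear part is a multiple of the identity plus a matrix of rank at most one. So $\phi$ and $\phi^{-1}$ can be maintained with $O(n^2)$ arithmetic operations per round. One separation query at $\phi^{-1}(z)$ decides the case and, after a change of coordinates, supplies $a$.

**Analysis.** Assume $\mu\le\Lambda$ and put $\nu=\mu\sigma^2\le0.01$. Fix a comparator $y\in\mathcal K$. Let $J$ be the linear part of $\phi$, and define
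$$p=\phi(y),\qquad v=p-\nu h,\qquad\psi=\sqrt{n^2+\|v\|^2},\qquad u=\frac v\psi-h,\qquad q=p-kh.$$
The potential is
$$\Psi=\psi-\langle h,v\rangle+\frac{k-\nu}2\|h\|^2-\log\det J.$$
The parameter $\mu$ enters only through $\nu$, which the algorithm never uses.

The lemmas below show inductively that $\|h\|\le1/8$ and $\det J>0$ at the start of every round. Except in Lemma 4, the symbols above denote their values at that moment. Then
$$\psi\ge n,\qquad\|u\|\le\tfrac98,\qquad\|q\|\le\|v\|+k\|h\|\le51\psi,\qquad\sigma^{-2}\ge200.$$
Unless the round is skipped, we also have $\|p-z\|=\|q-\sigma\xi\|\le52\psi$.

Define $w,S,Y$ by (3) with $m=kh$, and note that
$$S=\langle\xi,q\rangle/\sigma+n-\|\xi\|^2,\qquad G(p)=\sigma S\xi-(p-z).$$

Let $\mathcal B$ be the event that at least one of the following inequalities fails:
$$\sigma\|\xi\|\le\sqrt n,\qquad|w-1|\le\tfrac12,\qquad\sigma|\langle\xi,q\rangle|\le51\psi.$$
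The vectors $u$ and $q$ are fixed before $\xi$ is drawn. Using $\mathbb Ee^{\|\xi\|^2/4}=2^{n/2}$ and the Gaussian tail bound,
$$\Pr(\mathcal B)\le e^{-24\Lambda}+2e^{-9\Lambda}+2e^{-50\Lambda}\le e^{-8\Lambda}.\tag{4}$$

We need one expansion of the potential. Write $\Psi=\psi-\langle h,p\rangle+\frac{k+\nu}2\|h\|^2-\log\det J$. For any update, concavity of the square root gives $\Delta\psi\le(2\langle v,\Delta v\rangle+\|\Delta v\|^2)/(2\psi)$, where $\Delta v=\Delta p-\nu\Delta h$. Expanding the quadratic terms, we obtain
$$\Delta\Psi\le\langle u,\Delta p-\nu\Delta h\rangle-\langle q,\Delta h\rangle-\Delta\log\det J+\frac{\|\Delta p\|^2}\psi+\|\Delta p\|\|\Delta h\|+k\|\Delta h\|^2.\tag{5}$$
We also use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$.

**Lemma 2** *A learning step keeps $\det J>0$, has $\|\Delta h\|\le0.01$ and $\|\Delta p\|\le0.01\psi$, and satisfies*
$$\Delta\Psi\le\eta\rho(\mu-Y)+\frac{\eta\varepsilon\rho\,\psi}{12n}+\psi\mathbf 1_{\mathcal B}.$$

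*Proof* The matrix $J$ is multiplied by $I-\eta\rho(\xi\xi^\top-I)$. This matrix has eigenvalue $1+\eta\rho$ with multiplicity $n-1$, and one eigenvalue $1+\eta\rho(1-\|\xi\|^2)$. All lie within $1/2$ of $1$, because $\|\xi\|^2\le n/\sigma^2$. Hence
$$-\Delta\log\det J\le\eta\rho(\|\xi\|^2-n)+\eta^2\rho^2(n+\|\xi\|^4).$$
Insert $\Delta p=-\eta\rho G(p)$ and $\Delta h=\eta\rho\xi/\sigma$ into (5). The coefficient of $\eta\rho$ is
$$-\langle u,G(p)\rangle-\mu\sigma\langle u,\xi\rangle-S=-wS+\langle u,p-z\rangle-\mu(w-1)=\mu-Y.$$
The coefficient of $\eta^2\rho^2$ is
$$E=\frac{\|G(p)\|^2}\psi+\frac{\|G(p)\|\|\xi\|}\sigma+\frac{k\|\xi\|^2}{\sigma^2}+n+\|\xi\|^4.$$

Let $j=1$ outside $\mathcal B$ and $j=\sqrt n$ on $\mathcal B$. Since $\sigma\|\xi\|\le\sqrt n$, we have $|S|\le52j\psi/\sigma^2$, and so $\|G(p)\|\le53j\sqrt n\,\psi/\sigma^2$. Also $\|\xi\|/\sigma\le\sqrt n/\sigma^2$. These inequalities give the stated bounds on $\Delta p$ and $\Delta h$, as well as
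$$E\le(53^2+53+400+2)\,\frac{j^2n\psi}{\sigma^4},\qquad\text{and hence}\qquad\eta E\le\frac{\varepsilon j^2\psi}{12n}.$$
As $\rho^2\le\rho$, the term $\eta^2\rho^2E$ is at most $\eta\varepsilon\rho\psi/(12n)$ outside $\mathcal B$, and at most $\psi$ on $\mathcal B$. $\square$

**Lemma 3** *A cut keeps $\det J>0$, has $\|\Delta h\|\le0.01$ and $\|\Delta p\|\le0.01\psi$, and satisfies*
$$\Delta\Psi\le-\delta/8+\psi|w-1|\mathbf 1_{\mathcal B}.$$

*Proof* Let $A=\langle a,p-z\rangle\in[0,52\psi]$. We have $\Delta p=-\delta Ab$, $\Delta h=\delta a$ and $\|b\|^2\le2n$, which give the two size bounds. The determinant is multiplied by $1-\delta\langle a,b\rangle\in[\frac12,\frac32]$, so
$$-\Delta\log\det J\le\delta\langle a,b\rangle+2n\delta^2.$$
Since $\langle a,q\rangle=A+\langle a,b\rangle+1/4$, the terms of (5) that are linear in $\delta$ sum to
$$-\delta\Big[A\big(w-\tfrac14\langle u,a\rangle\big)+\tfrac14+\nu\langle u,a\rangle\Big]\le-\delta\big[A(w-0.29)+0.23\big].$$
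The remaining terms are at most $\delta^2(104nA+2nA+402n)\le\delta(0.02A+0.05)$. Therefore
$$\Delta\Psi\le-\delta/8+\delta A(\tfrac12-w).$$
Outside $\mathcal B$ the last term is nonpositive. On $\mathcal B$ it is at most $\psi|w-1|$. $\square$

After step 2 we thus have $\|h\|\le1/4$, and $\psi$ is at least half its value at the start of the round.

**Lemma 4** *Suppose $\|h\|\le1/4$ just before rescaling, and let $\psi$ be evaluated at that moment. Rescaling restores $\|h\|\le1/8$ and has $\Delta\Psi\le\tau(3n-\psi/2)$.*

*Proof* Rescaling multiplies $v$, $h$ and $J$ by $s\in[1/2,1]$. By convexity, the new value of $\psi$ is at most $s\psi+(1-s)n$. Moreover $|\langle h,v\rangle|\le\psi/4$, $\ 1-s\le1-s^2\le2(1-s)$, and $-\log s\le2(1-s)$. Hence
$$\Delta\Psi\le(1-s)\big(3n-\psi/2-199n\|h\|^2\big).$$
If $s=1-\tau$, the claim follows. Otherwise $\|h\|>1/8$ and $s=1/2$, so $\Delta\Psi\le-\psi/4\le-\tau\psi/2$. $\square$

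Let $\Psi^t$ denote the potential at the start of round $t$.

**Lemma 5** *If $f^t$ is $(\lambda,\mu)$-concave then, conditionally on the past and on $f^t$,*
$$\mathbb E[\Psi^{t+1}-\Psi^t]\le\eta\big((\mu+\varepsilon)\,\mathbb Ef^t(x^t)-\lambda f^t(y)\big)+\frac nT.$$

*Proof* Let $\mathcal C$ be the event of a cut. By Lemma 4, rescaling adds at most $3n\tau-\tau\psi/4$, where $\psi$ is again taken at the start of the round. Substitute the value of $\tau$, add Lemmas 2 and 3, and recall that $\rho=0$ outside learning steps. In all three cases,
$$\Psi^{t+1}-\Psi^t\le\eta\rho(\mu+\varepsilon-Y)-\frac\delta8\mathbf 1_{\mathcal C}+\psi(1+|w-1|)\mathbf 1_{\mathcal B}+\frac nT-\frac\psi{16T}.\tag{6}$$

Let $g=f^t\circ\phi^{-1}$ on $\mathcal K'=\phi(\mathcal K)$, and $g=0$ elsewhere. Then $\mathbb E[\rho\mid\xi]=g(z)\mathbf 1_{\sigma\|\xi\|\le\sqrt n}$, and $\mathbb E\rho\le\mathbb Ef^t(x^t)$. Outside $\mathcal B$, both $\sigma\|\xi\|\le\sqrt n$ and $w>0$ hold. So Lemma 1 gives
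$$\mathbb E[\rho Y]\ge\lambda f^t(y)\,\mathbb E[w_+\mathbf 1_{z\in\mathcal K'}]-\mathbb E[|Y|\mathbf 1_{\mathcal B}].$$
Since $\mathbb Ew=1$,
$$\mathbb E[w_+\mathbf 1_{z\in\mathcal K'}]\ge1-\mathbb E[w\mathbf 1_{z\notin\mathcal K'}]\ge1-\tfrac32\Pr(\mathcal C)-\mathbb E[|w|\mathbf 1_{\mathcal B}].$$
Take expectations in (6) and use $f^t(y)\le1$. The coefficient of $\Pr(\mathcal C)$ is at most $\frac32\eta\lambda-\delta/8\le0$. It remains to show that
$$\mathbb E\Big[\big(\psi+\psi|w-1|+\eta\lambda|w|+\eta|Y|\big)\mathbf 1_{\mathcal B}\Big]\le\frac\psi{16T}.\tag{7}$$

Gaussian moments give $\|w-1\|_{L^4}\le1$ and $\|S\|_{L^4}\le2\|q\|/\sigma+3n\le103\psi/\sigma$. As $Y=w(S+\mu)-\langle u,q\rangle+(w-1)$,
$$\|Y\|_{L^2}\le206\psi/\sigma+2\mu+58\psi+1\le20\psi/\sigma^2.$$
Each of the four summands in (7) therefore has $L^2$ norm at most $\psi$. By Cauchy–Schwarz and (4), the left side of (7) is at most $4\psi e^{-4\Lambda}\le4e^{-6}\psi/T\le\psi/(16T)$. $\square$

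**Theorem 1** *Let $B(0,1)\subset\mathcal K\subset B(0,R)$, $\varepsilon\in(0,1]$ and $\Lambda\ge\max\{2,\log(nRT)\}$. For every pair $0<\lambda\le\mu\le\Lambda$ such that all $f^t:\mathcal K\to[0,1]$ are $(\lambda,\mu)$-concave, Algorithm 1 satisfies*
$$(\mu+\varepsilon)\,\mathrm{ALG}\ \ge\ \lambda\,\mathrm{OPT}-4\cdot10^9\,\frac{(n\Lambda)^3}\varepsilon.$$
*With $\varepsilon=\min\{1,(n\Lambda)^{3/2}/\sqrt T\}$, its $\lambda/\mu$-regret is $O\big(\max\{1,1/\mu\}(n\Lambda)^{3/2}\sqrt T\big)$. Each round takes $O(n^2)$ arithmetic operations and at most one separation query.*

*Proof* Each $\Psi^t$ is bounded, because samples with $\sigma\|\xi\|>\sqrt n$ are discarded. Initially $\Psi^1\le2n+n\log R$. Summing Lemma 5 gives, for every fixed $y\in\mathcal K$,
$$\eta\Big(\lambda\sum_t\mathbb Ef^t(y)-(\mu+\varepsilon)\mathrm{ALG}\Big)\le3n+n\log R-\mathbb E\Psi^{T+1}(y).\tag{8}$$

Fix $y^*\in\mathcal K$. We average (8) over the $2n$ points $y_{\pm i}=(1-1/T)y^*\pm e_i/T\in\mathcal K$. The run of the algorithm does not depend on the comparator. In its final state, $\Psi\ge\frac78\|v\|-\log\det J$, and the vectors $v$ belonging to $y_{+i}$ and $y_{-i}$ differ by $2Je_i/T$. By Hadamard's inequality and $cx-\log x\ge1+\log c$,
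$$\frac1{2n}\sum_{i,\pm}\Psi^{T+1}(y_{\pm i})\ge\sum_{i=1}^n\Big(\frac{7\|Je_i\|}{8nT}-\log\|Je_i\|\Big)\ge-n\log(nT).$$
By (1), $f^t(y_{\pm i})\ge(1-1/T)^\mu f^t(y^*)\ge f^t(y^*)-2\mu/T$. Taking the supremum over $y^*$,
$$\lambda\,\mathrm{OPT}-(\mu+\varepsilon)\mathrm{ALG}\le\frac{3n+n\Lambda}\eta+2\Lambda^2\le\frac{4n\Lambda}\eta=4\cdot10^9\,\frac{(n\Lambda)^3}\varepsilon.$$
If $T\ge(n\Lambda)^3$, the regret bound follows from $\varepsilon\,\mathrm{ALG}\le\varepsilon T$. Otherwise the regret is at most $T\le(n\Lambda)^{3/2}\sqrt T$. $\square$

## 3 Optimal Regret for Multilinear Extensions

In this section the actions are points of $\{0,1\}^d$ and feedback is exact. For $f:\{0,1\}^d\to\mathbb R$, define
$$Df(x,y)=\sum_{i=1}^d\big[f(y_i,x_{-i})-f(x)\big]+\mu f(x)-\lambda f(y).$$
Let $F$ be the multilinear extension of $f$. The expression $\langle\nabla F(x),y-x\rangle+\mu F(x)-\lambda F(y)$ is multilinear in $(x,y)$ and equals $Df$ at vertices. So $F$ is $(\lambda,\mu)$-concave exactly when $Df\ge0$. We call $f$ *admissible* if $Df\ge0$ and $0\le f\le1$.

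The upper bound is Roughgarden's smoothness argument [16] with one player per bit.

**Theorem 2** *For admissible rewards, $\lambda/\mu$-regret at most $2d\sqrt T/\mu$ is achievable with $O(d)$ operations per round.*

*Proof* Choose each bit by an independent two-armed copy of Exp3 [2], and give every copy the loss $1-f^t(x^t)$. For $N$ arms and adaptively chosen losses in $[0,1]$, Exp3 has expected regret at most $\sqrt{2TN\log N}$ against each fixed arm [4, Theorem 3.1]. Thus, for all $y$ and $i$,
$$\sum_t\mathbb E\big[f^t(y_i,x^t_{-i})-f^t(x^t)\big]\le2\sqrt T.$$
Sum over $i$ and use $Df^t(x^t,y)\ge0$. $\square$

For the lower bound, we hide the optimum behind a plateau, as in symmetry-gap constructions [18]. The plateau has height exactly $\lambda/\mu$. We then embed $\Omega(d)$ small learning problems in it while preserving admissibility.

**Theorem 3** *Let $\alpha=\lambda/\mu$ satisfy $1/(2^\mu-1)<\alpha<1$. There are $c,C>0$, depending only on $\lambda$ and $\mu$, such that the following holds whenever $C\log T\le d\le\sqrt T$. For every algorithm and every $r\ge\alpha$, some fixed sequence of admissible rewards forces $r$-regret at least*
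$$(r-\alpha)T/8+cd\sqrt T.$$

*Proof* The hypothesis gives $\mu>1$ and $\alpha^2+(1-\alpha^2)2^{-\mu}<\alpha$. We can therefore choose $\beta\in(\alpha^2,\alpha)$ and $\zeta\in(0,1/4)$ such that the convex function
$$\chi(p)=\max\{\alpha,\ \beta+(1-\beta)p^\mu\}$$
equals $\alpha$ on $[0,\frac12+2\zeta]$. For $\theta\in\{0,1\}^d$, let $p(x)$ be the fraction of bits on which $x$ agrees with $\theta$, and let $g(x)=\chi(p(x))$.

**The plateau.** Write $p=p(x)$ and $p'=p(y)$. By convexity, $\chi(p')\le\alpha+(1-\alpha)p'$. Also, the sum in $Dg(x,y)$ is at least $\chi'(p)(p'-p)$, where $\chi'$ is the derivative of a branch attaining the maximum. If $\chi(p)=\alpha$, then
$$Dg(x,y)\ge\lambda-\lambda\chi(p')\ge\mu(\alpha-\alpha^2)(1-p').$$
Otherwise $(1-\beta)p^{\mu-1}\ge(1-\beta)p^\mu\ge\alpha-\beta$, and
$$Dg(x,y)\ge\mu(1-\beta)p^{\mu-1}p'+\mu\beta-\lambda\chi(p')\ge\mu(\beta-\alpha^2)(1-p').$$
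In both cases $Dg(x,y)\ge c_0(1-p')$, where $c_0=\mu(\beta-\alpha^2)$.

**The perturbation.** Let $\kappa=\lceil\mu\rceil$, and fix $N=\lfloor\zeta d/\kappa\rfloor$ disjoint blocks of $\kappa$ bits. Let $m_j(x)$ be the indicator that $x$ differs from $\theta$ on every bit of block $j$. For $i$ in that block, $m_j(y_i,x_{-i})\le\mathbf 1_{y_i\ne\theta_i}$. Hence
$$Dm_j(x,y)\le\sum_{i\in\text{block }j}\mathbf 1_{y_i\ne\theta_i}-(\kappa-\mu)m_j(x),$$
and so $\sum_jDm_j(x,y)\le d(1-p')$. Set
$$c_1=\min\{c_0,\ \alpha2^{-\kappa-1}\},\qquad\Delta=c_1/\sqrt T,\qquad f_\theta=g-\Delta\sum_jm_j.$$
Since $\Delta d\le c_1$, the function $f_\theta$ is admissible, with maximum $f_\theta(\theta)=1$.

Draw $\theta$ uniformly and let $f^t=e^{-W_t}f_\theta$, where the $W_t$ are independent with density $\pi(\omega)=\omega^2e^{-\omega}/2$ on $[0,\infty)$. Each $f^t$ is admissible, and $\mathbb Ee^{-W_t}=1/8$.

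**The blocks cannot be learned.** Consider a reference run in which $f_\theta$ is replaced by $f_0=\alpha-\Delta\sum_jm_j\ge\alpha/2$. Compare it with the run that uses $f_0+\Delta m_j$. In the latter run, the actions are independent of block $j$ of $\theta$, so $\mathbb Em_j(x^t)=2^{-\kappa}$.

Given $\theta$ and an action, the negative logarithm of the observation has, in both runs, a shifted density $\pi$. The two shifts differ by at most $s=2\Delta/\alpha$. Since $\int((\sqrt\pi)')^2=1/4$, the square roots of these densities are within $s/2$ in $L^2$. Their Hellinger affinity is thus at least $1-s^2/8$.

Integrating one round at a time, the affinity of the complete histories is at least $1-Ts^2/8$. Their total variation distance is therefore at most $s\sqrt T/2\le2^{-\kappa-1}$. So in the reference run $\mathbb Em_j(x^t)\ge2^{-\kappa-1}$, and
$$\sum_t\mathbb Ef_0(x^t)\le\alpha T-2^{-\kappa-1}c_1N\sqrt T.$$

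**The plateau cannot be left.** In the reference run, the actions are independent of the bits of $\theta$ outside the blocks. The blocks contain at most $\zeta d$ bits. By Hoeffding's inequality,
$$\Pr\big(p(x^t)>\tfrac12+2\zeta\big)\le e^{-2\zeta^2d}\le T^{-2}$$
when $C\ge\zeta^{-2}$. With probability at least $1-1/T$, the functions $f_0$ and $f_\theta$ then agree at every point played. On that event the true and reference runs coincide when they use the same randomness.

For large $C$ and small $c$, it follows that the true run satisfies
$$\sum_t\mathbb Ef^t(x^t)\le\tfrac18\big(\alpha T-2^{-\kappa-1}c_1N\sqrt T+1\big)\le\alpha T/8-cd\sqrt T.$$
The action $\theta$ earns $T/8$ in expectation. Some realization of $(\theta,W_1,\dots,W_T)$ therefore forces the claimed regret. $\square$

**Consequences.** In the setting of [17], take $M=\lceil\log_2T\rceil$ and lattice spacing $2^{-M}$. Lattice points have $d=O(n\log T)$ bits, and discretization costs at most $L$ in total. Theorem 2 gives regret $O(n\sqrt T\log T/\mu+L)$.

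For the converse, encode the dyadic cells of side $2^{-M}$ by $d=nM$ bits. (We omit the lattice endpoint $1$, so that the encoding is a bijection.) Extend the rewards of Theorem 3 to be constant on cells. They satisfy the discretization hypothesis of [17] with zero error. For $n\ge C$ and $T\ge(nM)^2$, this proves Informal Theorem 2.

Theorem 3 also applies to the model of Theorem 1, because an algorithm on $[0,1]^d$ that tolerates noise can be run on $\{0,1\}^d$ by independent rounding. Take $d=\lceil C\log T\rceil$. In the stated parameter range, a bound of the form $\mathrm{poly}(d)\,T^a$ then requires $a\ge1/2$ at ratio $\lambda/\mu$, and $a\ge1$ at any larger ratio.

Some restriction on the parameters is necessary. Applying (1) to two opposite vertices gives $F(\frac12,\dots,\frac12)\ge2^{-\mu}\max F$. Uniform play thus achieves ratio $2^{-\mu}$ with no regret.

## 4 Welfare Maximization with Divisible Goods

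There are $N$ bidders and $m$ divisible goods. The feasible allocations form a convex body $\mathcal K\subset[0,1]^n$, where $n=Nm$. It may encode supply limits and minimum delivery guarantees, so it need not contain the origin.

In round $t$, bidder $i$ has a nonnegative, continuously differentiable valuation $v_i^t$ on $[0,1]^m$. We assume that it is monotone and $\gamma$-weakly DR-submodular:
$$\nabla v_i^t(x)\ge\gamma\nabla v_i^t(y)\ge0\qquad\text{whenever }x\le y.$$
The case $\gamma=1$ is DR-submodularity. The auctioneer observes only the welfare $f^t(x)=\sum_iv_i^t(x_i)$ of the chosen allocation, normalized to lie in $[0,1]$.

**Theorem 4** *For fixed $\gamma\in(0,1]$, Algorithm 1 achieves $\frac{\gamma^2}{1+\gamma^2}$-regret $O\big((n\log nT)^{3/2}\sqrt T\big)$.*

*Proof* We recall the argument of Hassani et al. [8]. The welfare $f=f^t$ inherits the assumptions on the valuations. Integrating its gradient along the segments from $x$ to $x\vee y$ and from $x\wedge y$ to $x$ gives
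$$\langle\nabla f(x),x\vee y-x\rangle\ge\gamma\big(f(x\vee y)-f(x)\big)\ge\gamma\big(f(y)-f(x)\big),$$
$$\langle\nabla f(x),x-x\wedge y\rangle\le\gamma^{-1}\big(f(x)-f(x\wedge y)\big)\le\gamma^{-1}f(x).$$
Subtracting shows that $f$ is $(\gamma,\gamma+1/\gamma)$-concave. Apply Theorem 1 in affine coordinates with $R=n$, taking $\Lambda=\max\{\gamma+1/\gamma,\log(n^2T)\}$. $\square$

## 5 Conclusion

The $(\lambda,\mu)$-concavity of the rewards alone suffices for efficient bandit learning at ratio $\lambda/\mu$ with regret $\widetilde O(n^{3/2}\sqrt T)$, on every convex body. For multilinear extensions in the range of Theorem 3, the optimal regret is linear in the number of bits.

Three questions remain. For general rewards with $\lambda<\mu$, our upper and lower bounds differ by a factor $\widetilde O(\sqrt n)$. Theorem 3 leaves open the range $2^{-\mu}<\lambda/\mu\le1/(2^\mu-1)$. Finally, our guarantees hold in expectation against each fixed comparator, and we have not proved a high-probability version.
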